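\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{A Short Proof of Threshold Optimality for an Energy Harvesting Sensor with Reliable Backup Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit a sensor that reports over a memoryless erasure channel with instantaneous feedback. It draws on a finite battery charged by Bernoulli energy arrivals, and on backup energy sold at a fixed price. Wang, Peng, Chen and Zhou showed that the long-run average of the Age of Information (AoI) plus the weighted backup cost is minimized by a policy with one AoI threshold per battery level. We give a short proof of their theorem. The marginal cost of one unit of AoI is written as an expected waiting time until the next delivery, and a counting argument shows that transmitting now shortens this wait. The proof needs no value iteration, no monotonicity of the value function, and no separate treatment of the empty or the full battery. It also shows that the thresholds are finite and that ties between the two actions may be broken arbitrarily.
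\end{abstract}

\section{Introduction}

A remote monitor is useful only while its data are fresh. Freshness is commonly measured by the Age of Information (AoI), the age of the newest update that the monitor holds \cite{kaul}.

Keeping the AoI low takes energy. Harvested energy is free, but it arrives at random and only a limited amount can be stored. Backup energy is always available, but it has a price. A sensor with both supplies must therefore decide in each slot whether an update is worth sending. For Bernoulli energy arrivals and independent erasures with feedback, Wang, Peng, Chen and Zhou \cite[Theorem 1]{wang} showed that the optimal sensor transmits exactly when the AoI has reached a threshold that depends on the battery level.

The difficulty is that an erased update drains the battery without resetting the AoI. The proof in \cite{wang} deals with this through an inequality between the increments of the value function $V$ at adjacent battery levels,
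\begin{multline}
V(\Delta+1,q+1)-V(\Delta,q+1)\\
\ge p\,[V(\Delta+1,q)-V(\Delta,q)],
\label{old}
\end{multline}
where $\Delta$ is the AoI, $q$ is the battery level and $p$ is the erasure probability. Inequality \eqref{old} comes from an induction along value iteration with four combinations of actions. Another such induction, with three battery cases, shows that $V$ is monotone in $\Delta$. The theorem then takes three more cases. The same argument appears in the precursor \cite{wangthz}. There is also a journal version \cite{wangj}; our comparisons refer to the text of \cite{wang}.

Related threshold results include \cite{bacinoglu,hatami,arafa,ceran,nikkhah,banerjee}. Those of \cite{bacinoglu,hatami} assume an error-free link from the sensor, and \cite{arafa} assumes a unit battery. In \cite{ceran}, submodularity is checked one pair of actions at a time. In \cite{nikkhah}, a failed transmission uses no stored energy, so the difficulty above does not arise. Closest to our method is the work of Banerjee and Ulukus \cite{banerjee} on rateless coding with a unit battery. They compare age derivatives of the value function, and they compare the attempt count of the greedy policy with that of other policies under common energy arrivals. Their thresholds for when to sample hold under additional sufficient conditions.

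In this paper, we prove the theorem of \cite{wang} in the same model, bypassing \eqref{old} and both value-iteration inductions. We use two observations.
\begin{enumerate}
\item An extra unit of AoI costs one per slot until the next delivery. Its marginal cost is therefore an expected waiting time under some transmission rule.
\item Under \emph{any} common rule based on the time and the battery level, a sensor that starts by transmitting never falls behind, in number of attempts, a sensor that starts by idling.
\end{enumerate}
Since the second observation holds for every rule, we need to know nothing about the rule in the first. The first is a discrete form of the envelope principle \cite{milgrom}. The second adapts the classical coupling in which paths with unit steps cannot cross without meeting \cite{lindvall}. As in \cite{wang}, we obtain the thresholds from submodularity of the state-action value function, and we treat the average cost by Sennott's method \cite{sennott}.

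\section{System Model and Problem Formulation}

\subsection{System Model Overview}
The model is that of \cite{wang}. In each slot $t=0,1,\dots$, the sensor either sends a fresh update ($a[t]=1$) or idles ($a[t]=0$). An update is erased with probability $p\in(0,1)$, independently of everything else. The sensor learns the outcome before the next slot.

\subsection{Age of Information}
The AoI $\Delta[t]$ is a positive integer and obeys
\begin{equation}
\Delta[t+1]=
\begin{cases}
1, & \text{if slot $t$ has a delivery},\\
\Delta[t]+1, & \text{otherwise}.
\end{cases}
\end{equation}

\subsection{Description of Energy Supply}
The battery level $q[t]$ lies in $\mathcal B=\{0,\dots,B\}$, where $B\ge1$ is finite. The energy arrivals $b[t]$ are i.i.d.\ Bernoulli variables with mean $\lambda\in[0,1]$. A transmission takes one unit from the battery if there is one, and otherwise uses backup energy at price $C_r\ge0$. With $z^+=\max\{z,0\}$, this gives
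\begin{equation}
q[t+1]=\min\{(q[t]-a[t])^++b[t],\,B\}.
\label{battery}
\end{equation}

\subsection{Problem Formulation}
Let $\Pi$ be the set of policies, possibly randomized, that choose $a[t]$ from the past actions and the past and present AoI and battery levels. Given a weight $\omega>0$, put $c=\omega C_r$. The problem is
\begin{equation}
\min_{\pi\in\Pi}\ \limsup_{T\to\infty}\frac1T\,\E_\pi\sum_{t=0}^{T-1}
\big(\Delta[t]+c\,a[t]\mathbf 1\{q[t]=0\}\big).
\label{problem}
\end{equation}

\section{Optimal Policy Analysis}

\subsection{Markov Decision Process Formulation}
Problem \eqref{problem} is a Markov decision process (MDP) with the following components.
\begin{itemize}
\item \textbf{State Space}. The states are the pairs $\x=(\Delta,q)$ in $\mathbb Z^+\times\mathcal B$.
\item \textbf{Action Space}. Both actions $a\in\{0,1\}$ are allowed in every state.
\item \textbf{Transition Probabilities}. Let $b$ be an energy arrival and put $q'=\min\{(q-a)^++b,B\}$. After action $a$, a function $f$ of the next state has mean
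\begin{equation}
\begin{split}
P_af(\Delta,q)={}&p^a\,\E f(\Delta+1,q')\\
&+(1-p^a)\,\E f(1,q').
\end{split}
\label{kernel}
\end{equation}
\item \textbf{One-step Cost}. $C(\x,a)=\Delta+c\,a\mathbf 1\{q=0\}$.
\end{itemize}

\subsection{Structure Analysis of Optimal Policy}
For $\alpha\in(0,1)$, let $V_\alpha(\x)$ be the infimum over $\Pi$ of the discounted cost $\E\sum_{t\ge0}\alpha^tC(\x[t],a[t])$ from state $\x$. Comparison with idling forever gives
\begin{equation}
0\le V_\alpha(\Delta,q)\le\sum_{t\ge0}\alpha^t(\Delta+t)\le\frac{\Delta}{(1-\alpha)^2}.
\label{growth}
\end{equation}
We quote only one result, the discounted optimality equation. It holds for every MDP with countably many states, finitely many actions and nonnegative costs \cite[Ch.~4]{sennottbook}, and reads
\begin{equation}
\begin{split}
V_\alpha(\x)&=\min_aQ_\alpha(\x,a),\\
Q_\alpha(\x,a)&=C(\x,a)+\alpha P_aV_\alpha(\x).
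\end{split}
\label{dcoe}
\end{equation}

The first lemma supplies the Bellman equation, which \cite{wang} takes from \cite{sennott} as its starting point. It is routine and says nothing about thresholds. We prove it only to keep the paper self-contained.

\begin{lemma}
\label{exist}
Along some sequence $\alpha\uparrow1$, the differences $V_\alpha(\x)-V_\alpha(1,0)$ converge to a finite limit $V(\x)$ for every $\x$. For any such limit, put $Q(\x,a)=C(\x,a)+P_aV(\x)$. Then there is a constant $g$ such that
\begin{equation}
g+V(\x)=\min_aQ(\x,a)\quad\text{for all }\x,
\label{acoe}
\end{equation}
and every stationary deterministic policy with
\begin{equation}
\pi^\star(\x)\in\arg\min_aQ(\x,a)\quad\text{for all }\x
\label{greedy}
\end{equation}
solves \eqref{problem} from every initial state.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The second lemma is a deterministic fact about the recursion \eqref{battery}. It involves no costs and no optimization.

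\begin{lemma}
\label{lead}
Fix any maps $\phi_1,\phi_2,\ldots:\mathcal B\to\{0,1\}$. Two sensors $i=0,1$ start at the same battery level and receive the same energy arrivals. Sensor $i$ takes action $i$ in slot $0$ and action $\phi_t(q_i[t])$ in each slot $t\ge1$, where $q_i[t]$ is its own battery level. Let $N_i[t]$ count its transmissions in slots $0,\dots,t-1$. Then $N_1[t]\ge N_0[t]$ for all $t$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We can now prove the main result. Write
\[
G(\Delta,q)=Q(\Delta,q,0)-Q(\Delta,q,1)
\]
for the advantage of transmitting over idling.

\begin{theorem}
\label{main}
In the model of Section II, every state satisfies
\begin{equation}
G(\Delta+1,q)-G(\Delta,q)\ge1-p.
\label{margin}
\end{equation}
Consequently, for any optimal policy $\pi^\star$ given by \eqref{greedy} and any $q\in\mathcal B$, there is a finite threshold $\Delta_q$ such that $\pi^\star(\Delta,q)=0$ for $\Delta<\Delta_q$ and $\pi^\star(\Delta,q)=1$ for $\Delta\ge\Delta_q$.
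\end{theorem}

\begin{IEEEproof}
Fix $\alpha\in(0,1)$ and define the increments
\begin{align*}
D(\Delta,q)&=V_\alpha(\Delta+1,q)-V_\alpha(\Delta,q),\\
D_a(\Delta,q)&=Q_\alpha(\Delta+1,q,a)-Q_\alpha(\Delta,q,a).
\end{align*}
The backup cost and the last term of \eqref{kernel} do not depend on $\Delta$, so
\begin{equation}
D_a(\Delta,q)=1+\alpha p^a\,\E D(\Delta+1,q').
\label{step}
\end{equation}
The increment of a minimum of two functions lies between their two increments. Hence each state has a number $\theta=\theta(\Delta,q)\in[0,1]$ with
\begin{equation}
D=(1-\theta)D_0+\theta D_1.
\label{mix}
\end{equation}

We read $\theta$ as a probability of transmitting. Fix $(\Delta,q)$, and run the two sensors of Lemma \ref{lead} from level $q$ with
\[
\phi_t(r)=\mathbf 1\{U_t<\theta(\Delta+t,r)\},
\]
where the $U_t$ are i.i.d., uniform on $[0,1]$ and independent of the arrivals. Substituting \eqref{mix} and \eqref{step} into \eqref{step} repeatedly gives, for $i=0,1$ and $n\ge1$,
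\begin{multline*}
D_i(\Delta,q)=\E\sum_{t=0}^{n-1}\alpha^tp^{N_i[t]}\\
+\alpha^n\,\E\big[p^{N_i[n]}D(\Delta+n,q_i[n])\big].
\end{multline*}
By \eqref{growth}, the last term is $O(n\alpha^n)$. Therefore
\begin{equation}
D_i(\Delta,q)=\E\sum_{t\ge0}\alpha^tp^{N_i[t]}.
\label{wait}
\end{equation}
By Lemma \ref{lead}, each term of this sum is at least as large for $i=0$ as for $i=1$. The terms with $t=1$ are $\alpha$ and $\alpha p$. Thus
\begin{equation}
D_0(\Delta,q)-D_1(\Delta,q)\ge\alpha(1-p).
\label{dmargin}
\end{equation}
The left side is unchanged when a constant is subtracted from $V_\alpha$. Along the sequence of Lemma \ref{exist}, it therefore tends to $G(\Delta+1,q)-G(\Delta,q)$. This proves \eqref{margin}.

By \eqref{margin}, $G(\Delta,q)>0$ for large $\Delta$, so there is a least AoI $\Delta_q$ at which $\pi^\star(\cdot,q)$ transmits. Then $G(\Delta_q,q)\ge0$. Hence $G(\Delta,q)>0$, and so $\pi^\star(\Delta,q)=1$, for every $\Delta>\Delta_q$.
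\end{IEEEproof}

Formula \eqref{wait} explains Theorem \ref{main}. The factor $p^{N_i[t]}$ is the probability that $N_i[t]$ attempts are all erased. So $D_i$ is the expected discounted wait for the next delivery when the sensor takes action $i$ and then follows $\theta$. Extra age is paid for throughout this wait, and transmitting first makes the wait shorter. The older the information, the more this saving is worth.

\section{Conclusion}
We have reproved the threshold theorem of \cite{wang} for a sensor with a finite battery, Bernoulli energy arrivals, paid backup energy and independent erasures with feedback. The structural argument consists of the waiting-time formula \eqref{wait} and one comparison of attempt counts. It yields the margin $1-p$ in \eqref{margin}, which gives finite thresholds under any way of breaking ties.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
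\bibitem{wang} L. Wang, F. Peng, X. Chen, and S. Zhou, ``Optimal update for energy harvesting sensor with reliable backup energy,'' arXiv:2201.01686.
\bibitem{wangthz} L. Wang, F. Peng, X. Chen, and S. Zhou, ``Optimal update in energy harvesting aided terahertz communications with random blocking,'' arXiv:2110.07233.
\bibitem{wangj} L. Wang, F. Peng, X. Chen, and S. Zhou, ``Optimal information update for energy harvesting sensor with reliable backup energy,'' \emph{Entropy}, vol. 24, no. 7, art. 961, 2022.
\bibitem{bacinoglu} B. T. Bacinoglu, Y. Sun, E. Uysal-Biyikoglu, and V. Mutlu, ``Achieving the age-energy tradeoff with a finite-battery energy harvesting source,'' arXiv:1802.04724.
\bibitem{hatami} M. Hatami, M. Leinonen, and M. Codreanu, ``AoI minimization in status update control with energy harvesting sensors,'' arXiv:2009.04224.
\bibitem{arafa} A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, ``Using erasure feedback for online timely updating with an energy harvesting sensor,'' arXiv:1901.08577.
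\bibitem{ceran} E. T. Ceran, D. G\"und\"uz, and A. Gy\"orgy, ``Learning to minimize age of information over an unreliable channel with energy harvesting,'' arXiv:2106.16037.
\bibitem{nikkhah} A. Nikkhah, A. Ephremides, and N. Pappas, ``When fresh information is not enough: Age-of-actuation-optimal scheduling for energy-harvesting actuators,'' arXiv:2610.22304.
\bibitem{banerjee} S. Banerjee and S. Ulukus, ``Information freshness with energy harvesting and rateless coding,'' arXiv:2612.49052.
\bibitem{milgrom} P. Milgrom and I. Segal, ``Envelope theorems for arbitrary choice sets,'' \emph{Econometrica}, vol. 70, no. 2, pp. 583--601, 2002.
\bibitem{lindvall} T. Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.
\bibitem{sennott} L. I. Sennott, ``Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs,'' \emph{Operations Research}, vol. 37, no. 4, pp. 626--633, 1989.
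\bibitem{sennottbook} L. I. Sennott, \emph{Stochastic Dynamic Programming and the Control of Queueing Systems}. Wiley, 1999.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{exist}}
This is the vanishing-discount argument of \cite{sennott}. Put $m_\alpha=\inf_\x V_\alpha(\x)$.

A sensor started at $(1,q)$ can copy the actions of a simulated sensor started at any state, with the same arrivals and erasures. (An arrival hidden by a full battery is simulated by a coin toss.) The copier never has the larger AoI. The distance between the two battery levels never grows, and it shrinks whenever exactly one sensor pays. The copier thus pays for at most $B$ extra updates, so $V_\alpha(1,q)\le m_\alpha+cB$ for all $q$.

From any state, the sensor can reach AoI $1$ by transmitting until the first delivery. Hence
\[
V_\alpha(\Delta,q)\le\sum_{t\ge0}p^t(\Delta+t+c)+m_\alpha+cB\le m_\alpha+K\Delta,
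\]
where $K=(1+c)/(1-p)^2+cB$. It follows that $h_\alpha=V_\alpha-V_\alpha(1,0)$ satisfies $-K\le h_\alpha(\Delta,q)\le K\Delta$ for all $\alpha$. A diagonal argument gives a pointwise limit $V$ along some sequence $\alpha\uparrow1$, and any such limit obeys the same bounds. Now \eqref{dcoe} reads
\[
(1-\alpha)V_\alpha(1,0)+h_\alpha(\x)=\min_a\{C(\x,a)+\alpha P_ah_\alpha(\x)\}.
\]
The right side converges because $P_a$ is a finite sum. So $(1-\alpha)V_\alpha(1,0)$ tends to some $g$, and \eqref{acoe} holds.

Summing \eqref{acoe} along the trajectory of any policy gives
\[
\E\sum_{t=0}^{T-1}C(\x[t],a[t])\ge Tg+V(\x[0])-\E V(\x[T]),
\]
with equality for $\pi^\star$. Since $V\ge-K$, the average cost of $\pi^\star$ is at most $g$. For any policy of finite average cost, $\E\Delta[T]$ stays bounded along some sequence $T\to\infty$. Since $V(\x[T])\le K\Delta[T]$, the average cost of that policy is at least $g$. Thus $\pi^\star$ is optimal. \hfill$\blacksquare$

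\subsection{Proof of Lemma \ref{lead}}
We show by induction on $t$ that the battery gap is nonnegative and at most the lead in attempts:
\[
0\le q_0[t]-q_1[t]\le N_1[t]-N_0[t].
\]
This is clear for $t=0$. Each slot consists of a discharge $r\mapsto(r-a)^+$ followed by a recharge $r\mapsto\min\{r+b[t],B\}$. The recharge keeps the two levels in order and cannot widen their gap, so only the discharge needs checking.

In slot $0$, the discharge creates a gap of $0$ or $1$ and a lead of $1$. In a later slot, write $q_i$ and $a_i$ for the levels and actions. If $q_0=q_1$, the sensors act alike, and neither the gap nor the lead changes. Otherwise $q_0\ge q_1+1$, and the new gap satisfies
\[
0\le(q_0-a_0)-(q_1-a_1)^+\le(q_0-q_1)+(a_1-a_0),
\]
while the lead changes by exactly $a_1-a_0$. \hfill$\blacksquare$

\end{document}
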